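# Balas's Precedence Constraints with Unbounded k: Approximation Algorithms for the Asymmetric TSP under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a traveling salesman problem on cities numbered 1 to $n$, in which city $i$ must be visited before city $j$ whenever $j\ge i+k$. The dynamic program of Balas, implemented and extended by Simonetti, solves it exactly in time exponential in $k$. We ask what can be guaranteed when $k$ is large.

For asymmetric costs satisfying the triangle inequality, we give a constant-factor approximation algorithm. Its running time is polynomial, and neither the factor nor the exponent depends on $k$. For city-specific values $k(i)\le K$ the factor is $O(1+\log K)$.

We then turn to asymmetric TSPs with time windows of length at most $W$, where travel times and costs both satisfy the triangle inequality. If the instance is feasible and $0<\delta\le W$, we find a tour that is never more than $\delta$ late when driven at $O(W/\delta)$ times the given speed. Its cost is within a factor $O(\log(2W/\delta))$ of the original optimum. Unless P = NP, this trade-off between speed and lateness is best possible up to a constant factor. For the TSP with target times, speed $O(1/\varepsilon)$ brings the maximum deviation within a factor $1+\varepsilon$ of the unit-speed optimum.

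## Contents

1. Introduction
2. The Algorithm
3. Time Window Problems
4. Conclusions

# Chapter 1. Introduction

## 1.1 Background

Let $N=\{1,\dots,n\}$ be a set of cities, with home city 1 and travel costs $c(u,v)$. Balas [1] studied tours subject to one of the conditions

- (i) $i$ is visited before $j$ whenever $i+k\le j$;
- (ia) $i$ is visited before $j$ whenever $i+k(i)\le j$.

**Theorem 1.1.1** [1] *A cheapest tour under condition (i) can be computed in $O(k^2 2^k n)$ time.* □

Simonetti [15], in joint work with Balas, implemented the algorithm for (ia) and applied it to time windows, target times and machine scheduling. Several of these applications, including setup times and stacker cranes, are asymmetric. When the required $k(i)$ are too large, the dynamic program is truncated and all guarantees are lost. On some stacker crane instances in [15] it finds no feasible tour at all.

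We give guarantees for all values of $k(i)$. Throughout, costs are nonnegative rationals with $c(v,v)=0$ and
$$c(u,w)\le c(u,v)+c(v,w).$$
They need not be symmetric, and distinct cities may be at distance zero. All constants hidden by $O(\cdot)$ are absolute.

We work with a common generalization of (i) and (ia). Every city $v$ other than the home city has an interval $W_v=[a_v,b_v]$, and we write $u\prec v$ if $b_u<a_v$. A tour is *feasible* if it visits $u$ before $v$ whenever $u\prec v$. Let $D$ be the largest number of pairwise disjoint intervals of the instance that all meet one interval $W_v$.

**Theorem 1.1.2** *For asymmetric costs satisfying the triangle inequality, a deterministic polynomial-time algorithm finds a feasible tour whose cost is $O(1+\log D)$ times the optimum.*

Condition (ia) is the case $W_i=[i,\,i+k(i)-1]$, in which $D\le \max_i k(i)$. Under condition (i) the intervals have equal length, so $D\le2$.

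**Corollary 1.1.3** *Under the triangle inequality, the asymmetric TSP with condition (i) has a polynomial-time $O(1)$-approximation, with $k$ part of the input. With condition (ia) and $k(i)\le K$, the factor is $O(1+\log K)$.* □

For $k=n$, condition (i) is empty. The corollary therefore extends the constant-factor theorem of Svensson, Tarnawski and Végh [16], on which it depends.

In the TSP with time windows, $W_v$ is a window in real time, and travel times $t(u,v)$ are given along with the costs. The vehicle leaves home at time 0, may wait, and must return by a time $T$. At *speed* $S$, an arc takes time $t(u,v)/S$.

**Theorem 1.1.4** *Suppose that $c$ and $t$ satisfy the triangle inequality, that all windows have length at most $W$, and that some tour meets all the time constraints at speed 1. Let OPT be the least cost of such a tour, and let $0<\delta\le W$. In polynomial time one can find a tour of cost $O(\log(2W/\delta))\cdot\mathrm{OPT}$ which, at speed $O(W/\delta)$, serves no city early and misses no deadline by more than $\delta$.*

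**Theorem 1.1.5** *Fix an integer $S\ge1$. For asymmetric travel times satisfying the triangle inequality, with longest window $W$, it is NP-hard to distinguish the following two cases:*

- *some tour meets all the time constraints at speed 1;*
- *at speed $S$, every tour that serves no city early misses some deadline by more than $W/(8S)$.*

Thus, unless P = NP, the best lateness that can be guaranteed in polynomial time at speed $S$ is $\Theta(W/S)$, for all $S$ above an absolute constant.

## 1.2 Earlier Work

With arbitrary precedence constraints, even the symmetric problem is hard to approximate [4]. For symmetric travel times, Frederickson and Wittman [8] showed that a constant speed-up suffices when the window lengths lie in a fixed range. Gao, Jia, Mitchell and Zhao [11] also consider relaxed windows. Bosman and Olver [3] obtain a doubly logarithmic factor for symmetric inventory routing, where cities with windows are served by daily tours from a depot. For asymmetric costs, work on time windows such as [13] maximizes the number of cities served. Christalla and Traub [5] study covering all cities by several paths with given terminals. We know of no earlier polylogarithmic guarantee for (i) or (ia) with asymmetric costs and unbounded $k$.

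The symmetric arguments move back and forth along an optimal tour, which asymmetric costs do not allow. For example, let arcs cost 0 along a hidden feasible order and 1 against it. The optimal tour costs 1, while serving blocks of $k$ consecutive cities in turn can cost $\Omega(n/k)$.

Our main outside tool is the rounding theorem of Friggstad and Swamy [10]. The idea of selecting cities by their fractional coverage and splitting off the others comes from work on directed latency [10, 14]. Our use of interval covers along a path is related to the path merging of Feige and Singh [6]. Grouping windows by powers of two is standard; see [3]. The closest precedent for Theorem 1.1.5 is Friggstad's inapproximability result for asymmetric paths with prescribed endpoints [9].

# Chapter 2. The Algorithm

The algorithm fixes a chain of *anchor* cities and solves a linear program that distributes the other cities among the gaps of the chain. A city that is spread out lies on fractional round trips through an anchor, and we serve it by a closed walk. The remaining cities are placed close to their correct positions. We then repair their order using a cheap set of backward arcs.

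## 2.1 Defining the Linear Program

Split the home city into a start $s$ and an end $s'$, and call the other cities *ordinary*. Put $s\prec v\prec s'$ for every ordinary $v$. We seek a feasible Hamiltonian path from $s$ to $s'$.

Choose the anchors greedily. Let $w_1$ be an ordinary city with the smallest $b_v$. Given $w_i$, put $\beta_i=b_{w_i}$, and let $w_{i+1}$ have the smallest $b_v$ among the cities with $a_v>\beta_i$. If the process stops at $w_m$, put $w_0=s$ and $w_{m+1}=s'$. Every feasible path visits the anchors in order. For $0\le i\le m$, *gap* $i$ is the part from $w_i$ to $w_{i+1}$.

For an ordinary city $v$, let $\sigma(v)$ be the least $i\ge1$ with $a_v\le\beta_i$. The greedy rule gives $\beta_{\sigma(v)}\le b_v$. Let $\tau(v)$ be the largest $i\le m$ with $\beta_i\le b_v$. Then $W_v$ contains $\beta_{\sigma(v)},\dots,\beta_{\tau(v)}$, so
$$\tau(v)-\sigma(v)+1\le D .$$

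We have $w_j\prec v$ for $j<\sigma(v)$. We also have $v\prec w_j$ for $j\ge\tau(v)+2$, because the interval of an ordinary anchor $w_j$ opens after $\beta_{j-1}$. Hence a city $v$ that is not an anchor can appear only in the gaps $\sigma(v)-1,\dots,\tau(v)+1$. We call these gaps *allowed* for $v$.

A *range* $I=[l,r]$ is a set of consecutive gaps, and its anchors are $w_l,\dots,w_{r+1}$. Ranges and subpaths whose indices run past the ends of the instance are understood to be truncated.

For each gap $i$, the linear program has a nonnegative unit flow $x^i$ from $w_i$ to $w_{i+1}$. No arc of $x^i$ enters $w_i$ or leaves $w_{i+1}$. Its other vertices are non-anchors for which gap $i$ is allowed. Put $x^I=\sum_{i\in I}x^i$.

For a non-anchor $v$, its *mass* $z^I_v$ is the inflow of $x^I$ at $v$. For an anchor, $z_v^I$ is 1 if it is an anchor of $I$, and 0 otherwise. Let $\lambda_I(u,v)$ be the minimum, over sets $U$ containing $u$ but not $v$, of the flow of $x^I$ leaving $U$.

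We minimize $\sum_i c(x^i)$ subject to $z_v^{[0,m]}=1$ for all $v$, and to the following constraints for every range $I=[l,r]$ and all pairs of distinct cities:
$$\lambda_I(w_l,v)\ge z^I_v,\qquad \lambda_I(v,w_{r+1})\ge z_v^I, \tag{2.1}$$
$$\lambda_I(u,v)\ge z_u^I+z_v^I-1\qquad\text{if } u\prec v. \tag{2.2}$$

A feasible path satisfies these constraints. In particular, if $u\prec v$ both lie on its part from $w_l$ to $w_{r+1}$, that part contains a path from $u$ to $v$. The constraints can be separated by minimum cut computations, so the program can be solved in polynomial time. Fix an optimal rational solution, and call its value LP.

If $l<j\le r$, applying (2.1) to the two parts of $I$ gives
$$\lambda_I(v,w_j)\ge z_v^{[l,j-1]},\qquad \lambda_I(w_j,v)\ge z_v^{[j,r]}. \tag{2.3}$$

## 2.2 Paths, Return Arcs and Closed Walks

We use three published results.

- **Splitting off** [7, 12]. In an Eulerian directed multigraph, the arcs entering and leaving a given vertex can be paired and replaced by shortcuts without reducing the arc-connectivity between any two other vertices.
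- **Rounding** [10]. Let $1/2<\rho\le1$. Suppose that a unit flow $x$ from $p$ to $q$ sends at least $\rho$ into every nonempty vertex set not containing $p$. Under the triangle inequality, there is a Hamiltonian $p$–$q$ path of cost $O(c(x)/(2\rho-1))$.
- **Approximation** [6, 16]. Under the triangle inequality, a cheapest Hamiltonian path with given ends can be approximated within a constant factor in deterministic polynomial time.

**Proposition 2.2.1** *Let $I=[l,r]$, and let $R$ be a set of cities containing $w_l$ and $w_{r+1}$, with $z_v^I\ge5/8$ for all $v\in R$. One can find a path from $w_l$ to $w_{r+1}$ with vertex set $R$ and cost $O(c(x^I))$.*

**Proof.** Add one unit on the arc $(w_{r+1},w_l)$ and scale to an Eulerian multigraph. Split off every vertex outside $R$, scale back, and remove the added unit. The result is a unit flow on $R$ of cost at most $c(x^I)$.

The added arc enters no set that avoids $w_l$. So by (2.1), every nonempty subset of $R\setminus\{w_l\}$ still receives at least $5/8$. The rounding theorem shows that a path of the stated cost exists, and the approximation algorithm finds one. □

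Let $P$ be a path on which $v$ comes before $u$. We call $(u,v)$ a *return arc*, and say that it *spans* the arcs of the subpath $P[v,u]$.

**Proposition 2.2.2** *Let $R$ be a set of cities on a path $P$, let $I$ be a range, and let $\gamma>0$. One can find a set $A$ of return arcs with ends in $R$ and $c(A)\le c(x^I)/\gamma$ that has the following property. If $u,v\in R$, $v$ comes before $u$, and $\lambda_I(u,v)\ge\gamma$, then every arc of $P[v,u]$ is spanned by an arc of $A$.*

**Proof.** List $R$ as $r_1,r_2,\dots$ in the order of $P$. Call a position $p$ *required* if there are $i\le p<j$ with $\lambda_I(r_j,r_i)\ge\gamma$. The arc $(r_j,r_i)$ covers the positions $i,\dots,j-1$. Let $A$ be a cheapest cover of the required positions.

The covering matrix is an interval matrix, hence totally unimodular. Thus $A$ can be computed in polynomial time. By duality, there are numbers $y_p\ge0$, supported on the required positions, with
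$$\sum_p y_p=c(A),\qquad \sum_{i\le p<j}y_p\le c(r_j,r_i)\quad (i<j).$$

Put $\pi(r_j)=\sum_{p<j}y_p$. Then $\pi(u)-\pi(v)\le c(u,v)$ for all $u,v\in R$. The formula $\pi(u)=\min_{v\in R}\,(c(u,v)+\pi(v))$ extends $\pi$ to all cities and preserves this inequality. Writing $U_\theta=\{u:\pi(u)>\theta\}$, we obtain
$$c(x^I)\ \ge\ \sum_{u,v}x^I_{uv}\max\{0,\pi(u)-\pi(v)\}\ =\ \int (\text{flow of }x^I\text{ leaving }U_\theta)\,d\theta .$$

For $\pi(r_p)<\theta<\pi(r_{p+1})$ we have $U_\theta\cap R=\{r_j:j>p\}$. If $p$ is required, the integrand is therefore at least $\gamma$ on this interval, whose length is $y_p$. Hence $c(x^I)\ge\gamma\, c(A)$. □

Given $P$ and a set $A$ of return arcs, delete from $P$ every arc that $A$ does not span. The remaining subpaths, including single cities, are the *blocks*.

**Remark 2.2.3** Let $u$ and $v$ be distinct cities in one block. Take the arcs of $A$ that span some arc of $P$ between $u$ and $v$, together with all arcs of $P$ that they span. This digraph is a connected union of directed cycles, so it is strongly connected. It contains $u$ and $v$, and therefore its total cost is at least $c(u,v)$. □

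**Proposition 2.2.4** *Let $R$ consist of the anchors of a range $I$ and some cities of mass at least $5/8$ in $I$. One can partition $R$ into groups and find a closed walk through each group, at total cost $O(c(x^I))$, so that $u$ and $v$ share a group whenever $\lambda_I(u,v)$ and $\lambda_I(v,u)$ are both at least $1/16$.*

**Proof.** Take $P$ from Proposition 2.2.1 and $A$ from Proposition 2.2.2 with $\gamma=1/16$. The blocks are groups with the stated property. Traverse each block along $P$ and then return from its last city to its first. By Remark 2.2.3, the total cost is at most $2c(P)+c(A)$. □

## 2.3 Routing the Fixed Cities

Let $v$ be a non-anchor. Call $w_j$ *admissible* for $v$ if $\sigma(v)<j\le\tau(v)$. In that case
$$W_{w_j}\subseteq(\beta_{j-1},\beta_j]\subseteq W_v. \tag{2.4}$$

The city $v$ is *mobile* if some admissible $w_j$ satisfies
$$z_v^{[0,j-1]}\ge1/8\quad\text{and}\quad z_v^{[j,m]}\ge1/8. \tag{2.5}$$
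All other cities, including the anchors, are *fixed*.

We give every fixed city a *rank* $h(v)$. For anchors, put $h(w_j)=j$. For any other fixed city, let $h(v)$ be the largest admissible index $j$ with $z_v^{[0,j-1]}<1/8$, or $\sigma(v)$ if there is none. We claim that
$$z_v^{[h(v)-1,\,h(v)+1]}>3/4,\qquad\text{and}\qquad u\prec v\ \Rightarrow\ h(u)<h(v). \tag{2.6}$$

The first statement is clear for anchors. For a non-anchor, write $h=h(v)$. The mass before gap $h-1$ is zero if $h=\sigma(v)$, and is less than $1/8$ otherwise. The mass after gap $h+1$ is zero if $h=\tau(v)$. If $h<\tau(v)$, then $w_{h+1}$ is admissible and has mass at least $1/8$ before it. Since $v$ is not mobile, the mass after $w_{h+1}$ is less than $1/8$. The second statement of (2.6) holds because $\beta_{h(v)}\in W_v$ for every ordinary fixed city.

Call an $s$–$s'$ path on the fixed cities *nearly sorted* if each $v$ comes after every $w_j$ with $j\le h(v)-1$ and before every $w_j$ with $j\ge h(v)+2$. On such a path,
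$$h(v)\ge h(u)+3\ \Rightarrow\ u,\ w_{h(u)+2},\ v\ \text{ appear in this order.} \tag{2.7}$$

**Proposition 2.3.1** *One can find a nearly sorted path $P$ through all fixed cities such that, for every $g$,*
$$c(P[w_g,w_{g+1}])=O\big(c(x^{[g-2,g+1]})\big).$$

**Proof.** For each gap $g$, use Proposition 2.2.1 to join $w_g$ to $w_{g+1}$ through the fixed non-anchors with mass at least $5/8$ in that gap. By (2.6), such a city has $|h(v)-g|\le1$. Concatenate these paths.

Now let $v$ be a remaining fixed city, of rank $h$. Let $p_1,p_2,p_3$ be its masses in gaps $h-1,h,h+1$. Their sum exceeds $3/4$ and each is below $5/8$, so any two sum to more than $1/8$. Consequently, one of the following holds:

- $p_1>1/16$ and $p_2+p_3>1/8$;
- $p_3>1/16$ and $p_1+p_2>1/8$.

Apply Proposition 2.2.4 to $I=[h-1,h+1]$ and all remaining cities of rank $h$. By (2.3), each of these cities is grouped with $w_h$ or $w_{h+1}$, and that anchor is an ordinary city. Insert the cities directly after their anchors, in the order of the corresponding closed walks. At most two walks are used for rank $h$, each of cost $O(c(x^I))$. Doing this for every rank and shortcutting gives the result. □

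The path $P$ need not be feasible. The next proposition repairs it while keeping a local bound on its cost.

**Proposition 2.3.2** *One can find a feasible, nearly sorted path $Q$ through all fixed cities such that, for every $i$, the arcs of $Q$ leaving cities of rank $i$ have total cost $O(c(x^{[i-9,i+9]}))$.*

**Proof.** For $1\le i\le m$, apply Proposition 2.2.2 to $P$, the cities of ranks $i,i+1,i+2$, the range $I_i=[i-1,i+3]$, and $\gamma=1/2$. This gives a set $A_i$ with $c(A_i)\le2c(x^{I_i})$. Form the blocks of $P$ with respect to $A=\bigcup_iA_i$.

Let $Q$ visit the blocks in their order on $P$. Inside each block, let it visit the cities by increasing rank, breaking ties by their order on $P$.

*Feasibility.* Suppose $u\prec v$, so that $h(u)<h(v)$. If $u$ comes before $v$ on $P$, the same is true on $Q$. Otherwise (2.7) gives $h(v)\le h(u)+2$. For $i=h(u)$, both cities then have mass above $3/4$ in $I_i$, and (2.2) gives $\lambda_{I_i}(u,v)\ge1/2$. So $u$ and $v$ are in the same block, where sorting puts $u$ first.

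Any pair whose order on $P$ agrees with its ranks keeps that order on $Q$. Thus $Q$ is nearly sorted. By (2.7), the ranks of consecutive cities of $Q$ differ by at most 2.

*Cost.* Fix $i$. The cities of rank $i$ and their successors on $Q$ all lie on $P[w_{i-3},w_{i+4}]$. Arcs of $A_j$ have their ends on $P[w_{j-1},w_{j+4}]$. Hence every return arc that spans an arc of $P[w_{i-3},w_{i+4}]$ belongs to
$$A^*=A_{i-6}\cup\dots\cup A_{i+4},$$
and spans only arcs of $P^*=P[w_{i-7},w_{i+8}]$.

Consider a block $B$ that contains cities of rank $i$. These cities are consecutive on $Q$ and keep their order from $P$. The arcs of $Q$ between them therefore cost at most the part of $P^*$ inside $B$. Let $(u,v)$ be the arc of $Q$ leaving the last of them, if there is one.

- If $v\in B$, Remark 2.2.3 bounds $c(u,v)$ by the cost of the parts of $P^*$ and $A^*$ inside $B$.
- Otherwise $v$ is in the next block. Then $c(u,v)\le c(P[u,v])$, and $P[u,v]$ is a subpath of $P^*$ whose cities lie in these two blocks.

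Summing over $B$ charges each arc of $P^*$ at most three times and each arc of $A^*$ at most once. The total is at most
$$3c(P^*)+c(A^*)=O\big(c(x^{[i-9,i+9]})\big).\qquad\square$$

In particular, $c(Q)=O(\mathrm{LP})$.

## 2.4 Inserting the Mobile Cities

**Remark 2.4.1** Insert each mobile city into $Q$ directly after one of its admissible anchors, in any order among the cities inserted there. The resulting path is feasible.

To see this, let $\bar v$ be the chosen anchor if $v$ is mobile, and $v$ itself otherwise. By (2.4), $u\prec v$ implies $\bar u\prec\bar v$. So $\bar u$ comes before $\bar v$ on $Q$, and $u$ comes before $v$ after the insertions. □

**Proof of Theorem 1.1.2.** Let $v$ be mobile, and define $e$ by
$$2^e\le\tau(v)-\sigma(v)<2^{e+1}.$$
The admissible indices of $v$ form an interval of at least $2^e$ integers, so they include a multiple $j^*$ of $2^e$. Choose one, and put $v$ in the *class* $(e,j^*)$.

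The *range of a class* is the smallest range containing all allowed gaps of its members. It lies in $[j^*-2^{e+1},\,j^*+2^{e+1}]$. For each $e$, a gap belongs to at most five such ranges. Since $2^e\le D$,
$$\text{each gap lies in the ranges of } O(1+\log D) \text{ classes.} \tag{2.8}$$

Apply Proposition 2.2.4 to each nonempty class and its range $I$, in which all members have mass 1. By (2.3) and (2.5), every member $v$ is grouped with an anchor $w_j$ that is admissible for it.

In each group, select the anchor with the largest index at most $j^*$, and the anchor with the smallest index at least $j^*$, where these exist. One of the selected indices lies between $j$ and $j^*$. It is admissible for $v$, because the admissible indices form an interval containing both $j$ and $j^*$.

Assign each member to a selected anchor of its group that is admissible for it. At each selected anchor that receives members, insert one traversal of the group's closed walk, shortcut to those members. The class adds $O(c(x^I))$ to the cost.

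The final path is feasible by Remark 2.4.1. By (2.8), it costs $O(1+\log D)\cdot\mathrm{LP}$. □

# Chapter 3. Time Window Problems

## 3.1 Trading Speed for Lateness

We now prove Theorem 1.1.4. The bounds of Chapter 2 are local, so they can control the travel time between each pair of consecutive anchors.

**Preparing the windows.** Intersect all windows with $[0,T]$. Choose the unit of time so that $\delta=2$, and add 1 to every deadline, including $T$. Window lengths now lie in $[1,\Lambda]$, where $\Lambda=2W/\delta+1$. It is enough to miss the new deadlines by at most 1. Give $s$ and $s'$ the windows $[0,0]$ and $[T,T]$.

An *idle period* is a maximal open subinterval of $[0,T]$ that meets no window. Shorten every idle period of length greater than 1 to length 1. This moves each window $W_v$ to the left by some amount $\varphi(v)$ and leaves $\prec$ unchanged. Denote the new data by $a'_v$, $b'_v$ and $T'$, and put
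$$t'(u,v)=\max\{0,\ t(u,v)-\varphi(v)+\varphi(u)\}.$$

The function $t'$ satisfies the triangle inequality. Take any feasible unit-speed schedule and subtract $\varphi(v)$ from the visiting time of each city $v$. The new times are still nondecreasing along the tour, since the time removed between two visits is at most the time elapsed. They therefore form a feasible schedule for $t'$ and the shifted windows.

Choose the anchors for the shifted windows, and put $\beta_{-1}=\beta_0=0$ and $\beta_{m+1}=T'$. Then $D\le\Lambda+2$, and
$$\beta_{i+1}-\beta_i\ge1\ \ (1\le i<m),\qquad \beta_{i+1}-\beta_i\le2\Lambda+2\ \ (0\le i\le m). \tag{3.1}$$

The first bound holds because the anchor windows are disjoint. The second is immediate if $\beta_i+\Lambda+2\ge T'$. Otherwise the interval $(\beta_i+\Lambda,\ \beta_i+\Lambda+2)$ meets the window of an ordinary city. That window opens after $\beta_i$ and closes before $\beta_i+2\Lambda+2$, so the greedy rule gives the bound.

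**The linear program.** Add the constraints
$$t'(x^i)\le\beta_{i+1}-\beta_{i-1}\qquad(0\le i\le m).$$
They are valid because $w_i$ is served no earlier than $\beta_{i-1}$, and $w_{i+1}$ no later than $\beta_{i+1}$. Thus $\mathrm{LP}\le\mathrm{OPT}$.

Call $[\beta_{l-1},\beta_{r+1}]$ the *period* of the range $I=[l,r]$. Summing the new constraints shows that $t'(x^I)$ is at most twice the length of the period.

**Remark 3.1.1** The objects in Propositions 2.2.1 and 2.2.2 can be chosen to satisfy their bounds for $c$ and $t'$ simultaneously, with the constants doubled. To do so, apply the proposition to the cost function
$$\frac{c}{c(x^I)}+\frac{t'}{t'(x^I)}.$$
Replace a zero denominator by a sufficiently small positive rational, which forces the corresponding cost of the object to be zero.

All later estimates in Chapter 2 use only these bounds and the triangle inequality. They therefore also hold for both functions. □

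**Proposition 3.1.2** *If the linear program is feasible, one can find a Hamiltonian path $Q'$ that respects $\prec$, has cost $O(\log\Lambda)\cdot\mathrm{LP}$, and satisfies $t'(Q'[w_g,w_{g+1}])=O(\Lambda)$ for every $g$.*

**Proof.** Run the algorithm of Chapter 2 as modified in Remark 3.1.1. The arcs of $Q[w_g,w_{g+1}]$ leave cities of rank $g-1$, $g$ or $g+1$. By Proposition 2.3.2 and (3.1), their total $t'$-length is $O(\Lambda)$. It remains to control the closed walks.

Every window in a class $(e,j^*)$ contains $\beta_{j^*}$ and has length at most $\Lambda$. By (3.1), the range of the class therefore has a period of length $O(\Lambda)$. If the class assigns a city to $w_j$, its range contains gap $j$.

Call $w_j$ *overloaded* if the closed walks inserted there have total $t'$-length greater than $\Lambda$. Let $J_j$ be the union of the ranges of the classes that assign cities to $w_j$. This is a range containing gap $j$, and its period has length $O(\Lambda)$.

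At each overloaded anchor we replace all the walks by one. Apply Proposition 2.2.1 to $J_j$, its two end anchors, and the cities assigned to $w_j$. Delete the two ends of the resulting path, and close what remains into a walk through $w_j$. Each of the two closing arcs costs no more than one of the old closed walks, under both $c$ and $t'$. The new walk therefore has cost $O(c(x^{J_j}))$ and $t'$-length $O(t'(x^{J_j}))=O(\Lambda)$. This proves the time bound, and Remark 2.4.1 still gives feasibility.

To bound the added cost, fix a gap $g$ and consider the overloaded anchors $w_j$ with $g\in J_j$. The union of their ranges $J_j$ has a period of length $O(\Lambda)$. It contains the range of every class that uses one of these anchors. By (2.8), the old walks of these classes have total $t'$-length $O(\Lambda\log\Lambda)$.

Each overloaded anchor accounts for more than $\Lambda$ of this total. So $g$ lies in only $O(\log\Lambda)$ of the ranges $J_j$, and the replacements cost $O(\log\Lambda)\cdot\mathrm{LP}$ in all. □

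**Proof of Theorem 1.1.4.** Let $C\Lambda$, with $C\ge1$, be the bound on each gap in Proposition 3.1.2. Let $u$ come before $v$ on $Q'$, and suppose that $p$ anchors lie strictly between them. Since $Q'$ respects $\prec$, we have $b'_v\ge a'_u$ and $\varphi(v)\ge\varphi(u)$.

We claim that $p+1\le b'_v-a'_u+3$. This is clear if $p\le2$. Otherwise let the anchors be $w_{g+1},\dots,w_{g+p}$. Then
$$a'_u\le\beta_{g+1}\qquad\text{and}\qquad b'_v\ge a'_{w_{g+p}}>\beta_{g+p-1},$$
and the claim follows from (3.1). Consequently,
$$t(Q'[u,v])\ \le\ t'(Q'[u,v])+\varphi(v)-\varphi(u)\ \le\ C\Lambda\,(b_v-a_u+3).$$

Drive $Q'$ at speed $S=3C\Lambda$, waiting only for windows to open. The service time of $v$ is the maximum of $a_u+t(Q'[u,v])/S$ over the cities $u$ up to and including $v$. Each of these terms is at most
$$a_u+\frac{b_v-a_u}{3}+1\ \le\ b_v+1 .$$
Thus the original deadlines are missed by at most $2=\delta$. □

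## 3.2 The TSP with Target Times

In this model from [15], each ordinary city has a target time $\theta_v$. The objective is to minimize the largest deviation of a service time from its target.

**Corollary 3.2.1** *Suppose that the data are integers, that the travel times satisfy the triangle inequality, and that the optimal unit-speed deviation $d^*$ is positive. For $0<\varepsilon\le1$, one can find in polynomial time a schedule with speed $O(1/\varepsilon)$ and deviation at most $(1+\varepsilon)d^*$.*

**Proof.** For a trial value $d>0$, use the windows $[\theta_v-d,\theta_v+d]$, a nonbinding return deadline, and $\delta=\varepsilon d$. Call $d$ successful if every window meets $[0,T]$ and the linear program is feasible. Every $d\ge d^*$ is successful.

The lateness bound in Section 3.1 used only a feasible solution of the linear program. So every successful $d$ yields deviation at most $(1+\varepsilon)d$ at speed $O(1/\varepsilon)$.

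For a fixed tour, the constraints on the deviation $d$ are integer lower bounds on $d$ or on $2d$. Hence $2d^*$ is an integer. Binary search over positive half-integers finds a successful $d$ such that either $d=1/2$ or $d-1/2$ is unsuccessful. In both cases $d\le d^*$. □

## 3.3 A Matching Lower Bound

We first prove that an auxiliary problem is hard. In *track assignment*, each job has a closed interval of the real line and a list of at most three consecutive integer tracks. Every job must receive a track from its list, and jobs on the same track must have disjoint intervals.

**Proposition 3.3.1** *Track assignment is NP-hard.*

**Proof.** We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [2]. In that problem the variables are disjoint segments of the horizontal axis. Clauses with only positive literals are horizontal segments above the axis, and clauses with only negative literals lie below it. Vertical legs join each clause to its at most three variables, without crossings.

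By repeating literals, assume that every clause has three legs, with the outer two at its ends. Stretch the drawing so that all legs have distinct abscissas divisible by 3, and all clauses have distinct heights divisible by 3.

For each variable, create a job with its segment as interval and with list $\{0,1\}$. Track 1 represents *false*.

For a positive clause at height $y$, with legs at $\xi_1<\xi_2<\xi_3$, create the following jobs.

| Job | Interval | List |
|---|---|---|
| leg 1, for each $1\le j\le y-1$ | $\{\xi_1\}$ | $\{j,j+1\}$ |
| leg 2, for each $1\le j\le y-1$ | $\{\xi_2\}$ | $\{j,j+1\}$ |
| leg 3, for each $1\le j\le y$ | $\{\xi_3\}$ | $\{j,j+1\}$ |
| $X$ | $[\xi_1,\xi_2-1]$ | $\{y,y+1\}$ |
| $Y$ | $[\xi_2-1,\xi_2+1]$ | $\{y,y+1,y+2\}$ |
| $Z$ | $[\xi_2+1,\xi_3]$ | $\{y+1,y+2\}$ |

Treat a negative clause at depth $y$ in the same way, replacing every track $j$ by $1-j$.

Jobs of different clauses cannot conflict. Clauses on opposite sides use disjoint tracks. On the same side, the jobs $X,Y,Z$ of different clauses use disjoint tracks, and different legs have disjoint intervals. Finally, if a leg lies within the horizontal extent of another clause at height $y$, its own clause has height at most $y-3$. That leg uses only tracks below $y$.

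Consider a positive clause; negative clauses are symmetric. A false variable forces every job of its leg onto the upper of its two tracks. A true variable allows them all to take the lower one.

If all three variables are false, then $X$ is forced onto $y+1$ and $Z$ onto $y+2$. Leg 2 occupies track $y$, so $Y$ has no track left.

If the variable of leg 1, 2 or 3 is true, assign $(X,Y,Z)$ respectively to
$$(y,\ y+1,\ y+2),\qquad (y+1,\ y,\ y+2),\qquad (y+1,\ y+2,\ y+1).$$
None of these assignments creates a conflict. So the jobs can be assigned exactly when the formula is satisfiable. □

**Proof of Theorem 1.1.5.** Take an instance constructed above, and renumber its tracks $0,\dots,q-1$. Put $M=2S$.

Start with a directed cycle on the vertices $0,\dots,M-1$, with arcs of length 1. For each job $J$, add a vertex, an arc $(0,J)$ of length 0, and an arc $(J,1)$ of length 1. Add an arc $(J,J')$ of length 0 whenever the interval of $J$ lies entirely to the left of the interval of $J'$. Travel times are shortest-path distances in this digraph.

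There are two kinds of cities.

- For $0\le i\le qM$, there is a *checkpoint* at vertex $i\bmod M$, with window $[i,i]$. The first and last checkpoints are the departure from home and the return.
- A job with tracks $l,\dots,r$ is a city with window $[lM,rM]$.

The longest window has length $W=2M=4S$.

Suppose that a track assignment exists. Drive $q$ times around the cycle. At time $jM$, after serving the checkpoint, visit the jobs of track $j$ from left to right in zero time. This meets every window at unit speed.

Conversely, suppose that a tour at speed $S$ is never more than $W/(8S)=1/2$ late. It visits the checkpoints in order, with at most $3/2$ time units between consecutive ones. The walk between consecutive checkpoints thus has length at most $3S/2<M$. Its length is congruent to 1 modulo $M$, so it equals 1.

Jobs can therefore be served only between checkpoints $jM$ and $jM+1$ for some $j$. The jobs served there are joined by arcs of length 0, so their intervals are pairwise disjoint. Give them track $j$.

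A job with tracks $l,\dots,r$ that is served there has its service time in both $[jM,\ jM+3/2]$ and $[lM,\ rM+1/2]$. Since $M\ge2$, this forces $l\le j\le r$. We have obtained a valid track assignment. □

# Chapter 4. Conclusions

Under the triangle inequality, condition (i) can be handled within a constant factor for every $k$, even with asymmetric costs. The city-specific condition (ia) can be handled within a logarithmic factor. Both guarantees are proved against a linear program that can be solved in polynomial time. For asymmetric time windows under the same assumption, the trade-off between speed and lateness is determined up to a constant factor, unless P = NP.

We have not optimized the constants or tested the algorithm computationally. We also have not shown that the logarithmic factors in the cost bounds are best possible. Finally, Theorem 1.1.4 permits positive lateness. It leaves open whether, for asymmetric windows of equal length, a constant speed-up suffices to meet every deadline exactly.

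# Bibliography

[1] E. Balas, "New Classes of Efficiently Solvable Generalized Traveling Salesman Problems." *Annals of Operations Research*, 86, 1999.

[2] M. de Berg and A. Khosravi, "Optimal Binary Space Partitions for Segments in the Plane." *International Journal of Computational Geometry and Applications*, 22, 2012.

[3] T. Bosman and N. Olver, "Improved Approximation Algorithms for Inventory Problems." IPCO 2020; arXiv:1912.00101.

[4] M. Charikar, R. Motwani, P. Raghavan and C. Silverstein, "Constrained TSP and Low-Power Computing." WADS 1997.

[5] M. Christalla and V. Traub, "Approximation Algorithms for Asymmetric Multi-Path TSP." arXiv:2611.26188, 2026.

[6] U. Feige and M. Singh, "Improved Approximation Ratios for Traveling Salesperson Tours and Paths in Directed Graphs." APPROX 2007.

[7] A. Frank, "On Connectivity Properties of Eulerian Digraphs." *Annals of Discrete Mathematics*, 41, 1989.

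[8] G. N. Frederickson and B. Wittman, "Approximation Algorithms for the Traveling Repairman and Speeding Deliveryman Problems." *Algorithmica*, 62, 2012; arXiv:0905.4444.

[9] Z. Friggstad, "Multiple Traveling Salesmen in Asymmetric Metrics." APPROX 2013.

[10] Z. Friggstad and C. Swamy, "A Constant-Factor Approximation for Directed Latency in Quasi-Polynomial Time." ESA 2020.

[11] J. Gao, S. Jia, J. S. B. Mitchell and L. Zhao, "Approximation Algorithms for Time-Window TSP and Prize Collecting TSP Problems." *Algorithmic Foundations of Robotics XII*, Springer, 2020.

[12] B. Jackson, "Some Remarks on Arc-Connectivity, Vertex Splitting, and Orientation in Graphs and Digraphs." *Journal of Graph Theory*, 12, 1988.

[13] V. Nagarajan and R. Ravi, "Poly-logarithmic Approximation Algorithms for Directed Vehicle Routing Problems." APPROX 2007.

[14] V. Nagarajan and R. Ravi, "The Directed Minimum Latency Problem." APPROX 2008.

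[15] N. Simonetti, *Applications of a Dynamic Programming Approach to the Traveling Salesman Problem*. February 1998.

[16] O. Svensson, J. Tarnawski and L. A. Végh, "A Constant-Factor Approximation Algorithm for the Asymmetric Traveling Salesman Problem." *Journal of the ACM*, 67, 2020.
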